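# The identifiability and the order of finite mixtures of exponential families

Claude

*Autonomous unpublished manuscript*

We characterize the exponential families whose finite mixtures are locally identifiable. For an arbitrary minimal exponential family, discrete or continuous, finite mixtures of all orders are identifiable on every sufficiently small parameter set if and only if the support of the sufficient statistic is not contained in finitely many hyperplanes. The same condition is necessary and sufficient for the order to be consistently estimable on some open parameter set. When no hyperplane has positive probability, all failures of identifiability are generated by finitely many identities, and the mixing distribution is identifiable modulo a finitely generated group. We also give a necessary and sufficient condition for generic identifiability at every order. For families with a positive continuous density and an analytic, non-degenerate sufficient statistic on some open set, we construct matrices that replace the Hankel matrices of moments. They give an estimator of the order that needs no upper bound and no fitted mixture. It is consistent provided that the differences between the component parameters avoid a finite set depending on the order. This set is empty for Gaussian mixtures with arbitrary means and covariances, and it cannot be removed for beta mixtures.

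*Keywords:* Ax–Schanuel theorem; exponential families; identifiability; mixture models; order estimation

## 1. Introduction

The populations in a mixture can be counted only if the distribution of the observations determines their number. Even for exponential families this may fail.

Let $T$ be a statistic with values in $\mathbb R^s$, and consider the family

$$G_\theta(\mathrm dx)=\exp\{\langle\theta,T(x)\rangle-\phi(\theta)\}\,\lambda(\mathrm dx),\qquad\theta\in\Theta,$$

where $\Theta$, the interior of the natural parameter space, is not empty. Let $S\subset\mathbb R^s$ be the support of the law of $T$, which does not depend on $\theta$. Hyperplanes are always affine. We assume throughout that the family is minimal, that is, that $S$ lies in no hyperplane. We observe a sample $X_1,\dots,X_n$ from

$$Q=\sum_{i=1}^r\pi_iG_{\theta_i}=\int G_\theta\,\mathrm d\mu(\theta),\qquad \pi_i>0,\quad\theta_i\ne\theta_j\text{ for }i\ne j,\tag{1}$$

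and call $r$ the order. Finite mixtures are *identifiable on* $B\subset\Theta$ if $\mu\mapsto Q$ is one-to-one on the finitely supported probabilities on $B$, with no bound on $r$.

This paper has three aims.

(1) We give conditions on $S$ that are necessary and sufficient for local identifiability and for generic identifiability. Nothing else is assumed about $T$ or $\lambda$.

(2) We describe all the ways in which identifiability can fail when $T$ gives probability zero to hyperplanes.

(3) When $T$ is analytic, we characterize the order as the first index at which an estimable matrix degenerates, outside a finite set of parameter differences.

Let us recall the earlier work. Lindsay (1989) and Dacunha-Castelle and Gassiat (1997) read the order from the Hankel matrices of the moments of $\mu$. In their Section 3.5, the latter authors consider exponential families and find an obstacle when $S$ is a curve or a surface. Their method does not cover Gaussian components with unknown means and variances. They suggest that it does cover the beta family, where the monomials in $T$ are distinct. This cannot hold as stated, because the uniform law is the average of the laws $\mathrm{Beta}(2,1)$ and $\mathrm{Beta}(1,2)$. Two questions thus arise: for which families is the order well defined, and what should replace the Hankel matrix?

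Identifiability is equivalent to linear independence of the $G_\theta$ (Yakowitz and Spragins 1968). Barndorff-Nielsen (1965) gave sufficient conditions for exponential families, covering in particular the case where $S$ has interior points. Other families have been treated through their special form, for instance by Teicher (1963) and Kent (1983). The failure for beta mixtures was noted by Ahmad and Al-Hussaini (1982), and Nguyen and Gupta (2026) restore identifiability of Dirichlet mixtures on restricted parameter sets. Allman *et al.* (2009) prove generic identifiability for latent class models. We know of no earlier characterization of local or generic identifiability that covers all exponential families.

Later work on estimation either assumes identifiability, usually in a strengthened form, or treats particular kernels. This applies to penalized likelihood (Keribin 2000; Gassiat and van Handel 2013), to the rates of Heinrich and Kahn (2018), and to the minimax theory of order estimation for Gaussian location mixtures (Gassiat and Naulet 2026).

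Our approach is to study the ideal of exponential sums that vanish on $S$. A finiteness theorem of Khovanskii (1991) allows us to replace the arbitrary set $S$ by finitely many analytic manifolds. The transcendence theorem of Ax (1971) then controls the ideal of each manifold. Finally, almost periodicity and Bernstein's inequality exclude relations between nearby parameters, whatever their number.

Section 2 states the results on identifiability, and Section 3 presents the estimator. Section 4 gives examples. Section 5 discusses the limits of the results. All proofs are in Section 6.

## 2. General results on identifiability

Write $e_\theta(t)=\exp\langle\theta,t\rangle$. An *exponential sum* is a finite sum $f=\sum c_\theta e_\theta$ with real coefficients and $\theta\in\mathbb R^s$. The $\theta$ with $c_\theta\neq0$ are its *frequencies*. We call $f$ a *relation* if it vanishes on $S$. Two finitely supported distributions $\mu$ and $\mu'$ give the same mixture exactly when

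$$\sum_\theta\{\mu(\theta)-\mu'(\theta)\}\,\mathrm e^{-\phi(\theta)}e_\theta\tag{2}$$

is a relation. Our main result is the following.

**Theorem 1.** *For any minimal exponential family, the following statements are equivalent.*

(i) *$S$ is not contained in a finite union of hyperplanes.*

(ii) *There exists $\rho>0$ such that finite mixtures are identifiable on every subset of $\Theta$ of diameter at most $\rho$.*

(iii) *There exists a finitely generated subgroup $\Gamma$ of $\mathbb R^s$ such that $G_{\theta_1},\dots,G_{\theta_m}$ are linearly independent whenever the $\theta_i$ are distinct modulo $\Gamma$.*

(iv) *There exist a non-empty open set $B\subset\Theta$ and an estimator of the order that is consistent for every finite mixture with atoms in $B$.*

**Remarks.** (a) Neither $\rho$ nor $\Gamma$ depends on the number of components.

(b) The set $S$ may be a curve, a Cantor set or an infinite discrete set. Condition (i) holds whenever $T$ gives probability zero to hyperplanes.

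(c) The group $\Gamma$ need not be discrete (Section 4.3), so (ii) is not a formal consequence of (iii).

A relation remains a relation when it is multiplied by $e_\theta$, that is, when all its parameters are shifted by $\theta$. The next theorem shows that, up to shifts and linear combinations, there are only finitely many relations.

**Theorem 2.** *Assume that $T$ gives probability zero to every hyperplane. Then there is a finitely generated subgroup $\Gamma$ of $\mathbb R^s$ for which* (i) *and* (ii) *hold.*

(i) *There are finitely many relations $f_1,\dots,f_N$, with frequencies in $\Gamma$, such that every relation is a linear combination of the functions $e_\theta f_k$.*

(ii) *If two finitely supported distributions $\mu$ and $\mu'$ give the same mixture, then for every coset $C$ of $\Gamma$,*

$$\int_CG_\theta\,\mathrm d\mu(\theta)=\int_CG_\theta\,\mathrm d\mu'(\theta).$$

*In particular, the image of $\mu$ in $\mathbb R^s/\Gamma$ is identifiable.*

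*If moreover $s=2$, then either there is no non-zero relation, or there is a convex polygon $P$ such that finite mixtures are identifiable on a convex set $B\subset\Theta$ if and only if $B$ contains no translate of $P$.*

For a fixed order, the group can be replaced by a finite set. We say that $\theta_1,\dots,\theta_r$ *avoid* a set $D$ if they are distinct and $\theta_i-\theta_j\notin D$ for $i\ne j$. We call the mixture (1) *identified* if no other mixing distribution with at most $r$ atoms gives the same $Q$.

**Theorem 3.** *Assume that $S$ is not contained in a finite union of hyperplanes.*

(i) *For every $r$ there is a finite set $D_r$ such that each mixture of order $r$ whose atoms avoid $D_r$ is identified and has non-singular Fisher information.*

(ii) *Suppose also that no non-zero polynomial vanishes on $S$. For every $r$ and $k$ there is a finite set $D_{r,k}$ such that, if $\theta_1,\dots,\theta_r$ avoid $D_{r,k}$, the derivatives in $\theta$ of orders $0$ to $k$ of the densities at these points are linearly independent.*

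The conclusion of (ii) is the strong identifiability condition used in the theory of convergence rates.

Many models with both discrete and continuous coordinates violate condition (i) of Theorem 1. They may still be generically identifiable, and we can say exactly when.

**Theorem 4.** *For any minimal exponential family, the following statements are equivalent.*

(i) *For every $r$, Lebesgue-almost every mixture of order $r$ is identified.*

(ii) *$S$ is contained neither in the union of a hyperplane and a finite set, nor in the union of two non-empty affine subspaces whose dimensions add up to less than $s$.*

## 3. A determinant method for the order

A Hankel determinant vanishes when the moments satisfy a short linear recurrence. We shall ask instead whether the density satisfies a linear differential equation of low order. We need the following assumption.

(A) Some part of the sample space has coordinates $x=(u,y)\in U=U_1\times U_2$, where $U_1$ is an open interval and $U_2\subset\mathbb R^{d-1}$ is open and connected. On $U$, the measure $\lambda$ has a positive continuous Lebesgue density $h$, and $T$ is real analytic. For at least one $y$, the curve $u\mapsto T(u,y)$ lies in no hyperplane.

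When $d=1$ there is no variable $y$. If $T(U)$ lies in no hyperplane, the last condition can always be obtained by a change of local coordinates (Lemma 3).

Denote by $g^{(j)}$ the $j$th derivative of $g$ with respect to $u$. Let $\mathcal F_p$ be the space of functions on $U$ that are polynomials of degree at most $p(p+1)/2$ in the coordinates of $T^{(1)},\dots,T^{(p)}$. Choose a basis $g_1,\dots,g_{m_p}$ of $\mathcal F_p$, and a smooth function $\chi\not\equiv0$ with compact support in $U$. For $1\le k\le m_p$, $0\le j\le p$ and $\omega\in\mathbb R^d$, put

$$\psi_{k,j}(x,\omega)=\frac{(-1)^j}{h(x)}\,\frac{\partial^j}{\partial u^j}\left\{\chi(x)g_k(x)\,\mathrm e^{\mathrm i\langle\omega,x\rangle}\right\},\qquad x\in U,$$

and put $\psi_{k,j}=0$ outside $U$.

The expectations $Q(\psi_{k,j})$ are functions of $\omega$. Define $H(Q,p)$ as their Gram matrix in $L^2$ of the standard Gaussian measure on $\mathbb R^d$. This matrix is real, since changing $\omega$ to $-\omega$ conjugates $\psi_{k,j}$.

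**Theorem 5.** *Assume* (A). *For every mixture $Q$ of order $r$, $\det H(Q,p)=0$ for all $p\ge r$. For every $r$ there is a finite set $D_r^*$ such that, if the atoms avoid $D^*_r$, then*

$$r=\min\{p\ge1:\ \det H(Q,p)=0\}.\tag{3}$$

*If $T(u,y)$ is a rational function of $u$ for each $y$, then $D^*_r$ may be taken empty.*

Let $\hat Q_n$ be the empirical distribution. The entries of $H(\hat Q_n,p)$ are double averages over the sample of explicit functions, because integration in $\omega$ produces the kernel $\exp(-|x-x'|^2/2)$. Let $L_n(p)$ be the square root of the smallest eigenvalue of $H(\hat Q_n,p)$.

Take a positive sequence $l(n)\to0$ and a positive function $A(p)$ that increases strictly to infinity. Define $\hat r_n$ as the smallest minimizer, over all $p\ge1$, of

$$J_n(p)=L_n(p)+A(p)\,l(n).\tag{4}$$

**Theorem 6.** *Assume* (A), *and that the atoms of the mixture* (1) *avoid $D_r^*$. There exists $\kappa>0$ such that, for all sufficiently large $n$,*

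$$\mathbb P(\hat r_n\ne r)\le2r\exp\{-\kappa\,n\,l(n)^2\}.$$

*In particular, $\hat r_n\to r$ almost surely if $n\,l(n)^2/\log n\to\infty$.*

**Remark.** The penalization (4), and the use of a non-negative contrast to avoid an upper bound on $r$, are due to Dacunha-Castelle and Gassiat (1997). Gassiat and Naulet (2026) explain why an eigenvalue is preferable to a determinant. Annihilating differential equations have been used in other reconstruction problems (Batenkov 2009; García-Marco *et al.* 2017). The integration by parts behind $\psi_{k,j}$ is that of score matching (Hyvärinen 2005).

## 4. Examples

### 4.1. Gaussian mixtures with unknown means and covariances

On the real line, $T(x)=(x,x^2)$, and $\mathcal F_p$ consists of the polynomials of degree at most $p(p+1)/2$. Since $T$ is rational, (3) and Theorem 6 hold for every finite Gaussian mixture, with no bound on the means, the variances or the order.

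In $\mathbb R^d$, use the coordinates

$$x=(u,\ y_2+u^3,\ \dots,\ y_d+u^{3^{d-1}}).$$

At $y=0$, the functions $x_k$ and $x_kx_l$, $k\le l$, are distinct positive powers of $u$. Hence (A) holds, and again there is no exceptional set.

The same conclusion holds for inverse Gaussian mixtures. It also holds for von Mises–Fisher, Bingham and Fisher–Bingham mixtures, whose sufficient statistics are rational in stereographic coordinates.

### 4.2. Beta and gamma mixtures

For the beta family, $T(x)=(\log x,\log(1-x))$, and $S$ is the curve $\mathrm e^{t_1}+\mathrm e^{t_2}=1$. The group constructed in Lemma 2 consists of the $(a,b)$ for which $x^a(1-x)^b$ is rational, so that $\Gamma=\mathbb Z^2$. All relations are multiples of $1-\mathrm e^{t_1}-\mathrm e^{t_2}$. The polygon $P$ is the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$.

For the gamma family, $T(x)=(\log x,x)$, and both parts of Theorem 3 apply. The identity $t_2=\mathrm e^{t_1}$ makes the Fisher information singular when two components have equal rates and shapes differing by one, as found by Ho and Nguyen (2016). Theorem 3 shows that, for each order, only finitely many differences can behave in this way, in any family satisfying its assumption.

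### 4.3. A group that is not discrete

Consider densities proportional to $x^a(1+x+x^{\sqrt2})^b$ on $(0,1)$. The function

$$\mathrm e^{t_2}-1-\mathrm e^{t_1}-\mathrm e^{\sqrt2t_1}$$

is a relation, and none of its proper subsums is one. The group of Theorem 2 therefore contains $(\mathbb Z+\sqrt2\,\mathbb Z)\times\{0\}$. Nevertheless, finite mixtures are identifiable on all small sets.

### 4.4. Families with a discrete part

Let $T$ consist of a Gaussian variable with unit variance and an independent Bernoulli variable. Then $S$ is a pair of parallel lines. By Theorem 1, the order is not identifiable on any open set. By Theorem 4, almost every mixture of every order is identified.

For the hurdle Poisson family, $T(x)=(x,1_{x=0})$, and $S$ is contained in the union of a line and a point. Both local and generic identifiability fail.

## 5. Further considerations

### 5.1. The exceptional set is necessary

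For beta mixtures one might define the order as the smallest number of components in any representation. Even this number cannot be characterized by determinants.

**Proposition 1.** *Let $Q_N$ have density proportional to $1-x^N$ on $(0,1)$. Then $Q_N$ is a finite beta mixture whose smallest order tends to infinity with $N$. Let $L$ be a functional on signed beta mixtures that is analytic along every line. If $L$ vanishes on all mixtures of order at most two, then $L(Q_N)=0$ for every $N$.*

This applies to $\det H(\cdot,2)$, and to the determinant of any matrix of expectations.

### 5.2. Limits of local identifiability

Theorem 1 does not extend to infinite mixtures. Gaussian mixtures with general mixing distributions on the mean and the variance are not identifiable on any open set (see Le *et al.* 2026).

Nor is there a radius that works for derivatives of all orders. For $T(x)=(\log x,x,x^{\sqrt2})$ and positive integers $a$ and $b$, we have

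$$t_2^a=t_3^b\,\mathrm e^{(a-b\sqrt2)t_1}\quad\text{on }S.$$

Thus the sets $D_{2,k}$ contain arbitrarily small non-zero vectors as $k$ grows.

### 5.3. Quantitative questions

The proofs give no general bounds for $\rho$ or for the sizes of the exceptional sets. The estimator (4) does not use these quantities. Its matrices become large as $p$ and $d$ increase, and we make no claim about its efficiency.

## 6. Proofs

Let $\mathcal A$ be the ring of exponential sums, and $\mathcal A[t]$ the ring of exponential sums with polynomial coefficients. For a subgroup $\Lambda$ of $\mathbb R^s$, let $\mathcal A_\Lambda\subset\mathcal A$ consist of the sums with frequencies in $\Lambda$. A set is *flat* if it lies in a hyperplane. We use two published theorems.

**Khovanskii's theorem** (Khovanskii 1991). *A subset of $\mathbb R^s$ defined by finitely many conditions $f=0$ or $f\ne0$, with $f\in\mathcal A[t]$, has finitely many connected components.*

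**Ax's theorem** (Ax 1971). *Let $y_1,\dots,y_m$ be analytic functions on a connected real analytic manifold, linearly independent over $\mathbb Q$ modulo constants. If their Jacobian matrix has generic rank $k$, then the field $\mathbb C(y_1,\dots,y_m,\mathrm e^{y_1},\dots,\mathrm e^{y_m})$ has transcendence degree at least $m+k$ over $\mathbb C$.*

### 6.1. Reduction to analytic manifolds

Let $\mathcal R$ be either $\mathcal A$ or $\mathcal A[t]$, and let $I(Y)$ be the ideal of elements of $\mathcal R$ that vanish on $Y$. A *piece* is a connected component $W$ of a set

$$\{f_1=\dots=f_c=0,\ \Delta\ne0\},\tag{5}$$

where $0\le c\le s$, the $f_i$ belong to $\mathcal R$, and $\Delta$ is a $c\times c$ minor of their Jacobian matrix. When $c=0$ we take $\Delta=1$. A piece is a connected analytic manifold of dimension $s-c$.

Number the coordinates so that $\Delta$ uses $t_1,\dots,t_c$, and put

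$$\xi_kf=\det\frac{\partial(f_1,\dots,f_c,f)}{\partial(t_1,\dots,t_c,t_k)},\qquad c<k\le s.$$

The vector fields $\xi_k$ have coefficients in $\mathcal R$ and annihilate the $f_i$. Each $\xi_k$ is $\Delta\,\partial_k$ plus a combination of $\partial_1,\dots,\partial_c$. They therefore form a basis of the tangent space at every point of $W$.

The first lemma is a form of the topological Noetherianity theorem of Tougeron (1991). We give a direct proof.

**Lemma 1.** *Every non-empty set $S\subset\mathbb R^s$ is covered by finitely many pieces $W$ such that $I(S)\subset I(W)$.*

*Proof.* Call a piece good if $I(S)\subset I(W)$. If the lemma fails, there is an ultrafilter on $S$ that contains $S\setminus W$ for every good $W$. Say that a property holds *mostly* if it holds on a member of this ultrafilter. Let $\mathfrak p$ be the set of $f\in\mathcal R$ that mostly vanish. Then $I(S)\subset\mathfrak p$ and $1\notin\mathfrak p$.

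Take the largest $c$ for which some $f_1,\dots,f_c\in\mathfrak p$ have a $c\times c$ Jacobian minor $\Delta\notin\mathfrak p$. Points mostly belong to the set (5). By Khovanskii's theorem, they mostly belong to one of its components $W$.

Let $f\in\mathfrak p$. By maximality of $c$, each $\xi_kf$ belongs to $\mathfrak p$. Hence so does every iterated derivative $\xi_{k_1}\cdots\xi_{k_m}f$, $m\ge0$. All these functions lie in one finitely generated subalgebra of $\mathcal R$, which is Noetherian. Finitely many of them thus generate the same ideal of this subalgebra as all of them.

These finitely many functions mostly vanish, so they have a common zero in $W$. At that point, $f|_W$ vanishes to infinite order. Thus $f$ vanishes on $W$.

It follows that $W$ is good, so that points mostly lie outside $W$. This is a contradiction. □

### 6.2. The relations on one piece

In this subsection $\mathcal R=\mathcal A$. The use of Ax's theorem to count dimensions for exponential sums follows Zilber (2002), and the finite generation in part (i) below is related to the Kummer theory of Bays and Zilber (2011).

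**Lemma 2.** *Let $W$ be a non-flat piece defined by $c$ equations. There exist a finitely generated group $\Gamma\subset\mathbb R^s$ and $\rho>0$ with the following properties.*

(i) *If $f\in I(W)$, then the part of $f$ with frequencies in any one coset of $\Gamma$ belongs to $I(W)$.*

(ii) *For every finitely generated group $\Lambda\supset\Gamma$, the ideal $I(W)\cap\mathcal A_\Lambda$ is prime of height $c$.*

(iii) *No non-zero element of $I(W)$ has a set of frequencies of diameter at most $\rho$.*

*Proof.* (i) Let $\Gamma_0$ be generated by $\mathbb Z^s$ and the frequencies of $f_1,\dots,f_c$. The real analytic functions on $W$ form an integral domain. In its field of fractions, let $K$ be the subfield generated over $\mathbb R$ by the $e_\gamma$, $\gamma\in\Gamma_0$. Define

$$\Gamma=\{\theta\in\mathbb R^s:\ e_\theta|_W\in K\}.$$

This is a group containing $\Gamma_0$.

Suppose that $\theta_1,\dots,\theta_m\in\Gamma$ are linearly independent over $\mathbb Q$. Since $W$ is not flat, the functions $\langle\theta_i,t\rangle$ on $W$ are linearly independent over $\mathbb Q$ modulo constants. Ax's theorem gives $m\le s+\operatorname{tr.deg}K$. Thus $\Gamma$ has finite rank.

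Non-flatness also shows that $\theta\mapsto e_\theta$ embeds $\Gamma$ in $K^*/\mathbb R^*$. The field $K$ is finitely generated over $\mathbb R$. Moreover $\mathbb R$ is algebraically closed in $K$, because $-1$ is not a square in $K$. Hence $K^*/\mathbb R^*$ embeds in the divisor group of a normal projective model of $K$, which is free abelian. So $\Gamma$ is free of finite rank, and is finitely generated.

The fields $\xi_k$ have coefficients in $\mathcal A_{\Gamma_0}$. They therefore map $K$ into $K$, and each space $Ke_\theta$ into itself. We claim that the spaces $Ke_\theta$ corresponding to distinct cosets of $\Gamma$ are in direct sum.

Otherwise, take a shortest identity $v_1+\dots+v_m=0$ with $0\ne v_i\in Ke_{\theta_i}$ and the $\theta_i$ distinct modulo $\Gamma$. Dividing by $v_1$, we may assume that $v_1=1$ and $\theta_1=0$. Applying $\xi_k$ gives a shorter identity, all of whose terms must vanish. Thus $\xi_kv_2=0$ for every $k$, and $v_2$ is constant. Then $\theta_2\in\Gamma$, a contradiction. This proves the claim, and (i) follows.

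(ii) Let $\gamma_1,\dots,\gamma_m$ be a basis of the group $\Lambda$, and define

$$\Phi:\mathbb C^s\to(\mathbb C^*)^m,\qquad\Phi(z)=(e_{\gamma_1}(z),\dots,e_{\gamma_m}(z)).$$

The map $F\mapsto F\circ\Phi$ identifies the real Laurent polynomials with $\mathcal A_\Lambda$. Write $f_i=F_i\circ\Phi$, and fix $t_0\in W$.

By the chain rule, the differentials of $F_1,\dots,F_c$ at $\Phi(t_0)$ are independent. Near this point, the set $\{F_1=\dots=F_c=0\}$ thus coincides with a single one of its irreducible components. Call it $V$. It has dimension $m-c$.

Let $V'$ be the Zariski closure of $\Phi(W)$. It is irreducible because $W$ is connected and analytic. It contains $\Phi(t_0)$, and the $F_i$ vanish on it, so that $V'\subset V$.

Now apply Ax's theorem to $y_k=\langle\gamma_k,t\rangle$ on $W$. These functions generate a field of transcendence degree at most $s$. Their Jacobian matrix has rank $s-c$, since the $\gamma_k$ span $\mathbb R^s$. Hence

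$$\dim V'\ge m+(s-c)-s=m-c.$$

Therefore $V'=V$. Since $\Phi(W)$ consists of real points, the ideal of $V'$ is the complexification of $I(W)\cap\mathcal A_\Lambda$. This proves (ii).

(iii) Take $\Lambda=\Gamma$ above. By (i), every $f\in I(W)$ is a sum of terms $e_\theta\cdot(F\circ\Phi)$ with $F$ vanishing on $V'=V$. Regarding $f$ as an entire function, we obtain

$$f(\zeta)=0\quad\text{whenever }f\in I(W),\ \zeta\in\mathbb C^s\text{ and }\Phi(\zeta)\in V.\tag{6}$$

We show that such points $\zeta$ occur within a fixed distance of every point of $t_0+\mathrm i\mathbb R^s$. With products taken coordinatewise, the map

$$(z,v)\mapsto\big(F_i(v\,\Phi(z))\big)_{1\le i\le c}$$

vanishes at $(t_0,1)$, and its differential in $z$ has rank $c$ there. By the implicit function theorem, there is an open neighbourhood $\mathcal N$ of $1$ in $(\mathbb C^*)^m$ with the following property: for every $v\in\mathcal N$, some $z$ with $|z-t_0|\le1$ satisfies $v\,\Phi(z)\in V$.

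The closure of $\Phi(\mathrm i\mathbb R^s)$ is a compact group. It is therefore covered by finitely many sets $\Phi(\mathrm i\tau_j)\mathcal N$, with $\tau_j\in\mathbb R^s$. Put $R=1+\max_j|\tau_j|$.

Given $y\in\mathbb R^s$, choose $j$ such that $v=\Phi(\mathrm i(y-\tau_j))\in\mathcal N$, and take the corresponding $z$. Then $\zeta=z+\mathrm i(y-\tau_j)$ satisfies

$$\Phi(\zeta)\in V,\qquad|\zeta-(t_0+\mathrm iy)|\le R.\tag{7}$$

Choose $\rho>0$ with $s\rho R<\log2$. Suppose that the frequencies of $f\in I(W)$ have diameter at most $\rho$. Multiplying $f$ by an exponential, we may assume that they have norm at most $\rho$. Let

$$M=\sup_{y\in\mathbb R^s}|f(t_0+\mathrm iy)|<\infty.$$

Bernstein's inequality states that $\sup_{\mathbb R}|g'|\le\rho\sup_{\mathbb R}|g|$ for an entire function $g$ of exponential type at most $\rho$ (Boas 1954, Chapter 11). Applied to each coordinate of $y$, it gives

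$$|\partial^\alpha f(t_0+\mathrm iy)|\le\rho^{|\alpha|}M$$

for every multi-index $\alpha$. Expand $f$ in a Taylor series at $t_0+\mathrm iy$, and evaluate it at the point $\zeta$ of (7). By (6),

$$|f(t_0+\mathrm iy)|\le M\sum_{\alpha\ne0}\frac{(\rho R)^{|\alpha|}}{\alpha!}=M(\mathrm e^{s\rho R}-1).$$

This holds for every $y$, and $\mathrm e^{s\rho R}-1<1$. Hence $M=0$ and $f=0$. □

**Proof of Theorem 1.** Assume (i). One of the pieces $W$ given by Lemma 1 is not flat, and every relation belongs to $I(W)$. Lemma 2(iii) and (2) give (ii). Lemma 2(i) gives (iii), since a single exponential does not vanish.

Assume (ii), and let $B\subset\Theta$ be a closed ball of positive diameter at most $\rho$. Let $\mathcal M_p$ be the set of laws of $T$ under mixtures with at most $p$ atoms in $B$. It is compact for the Kolmogorov distance. In (4), replace $L_n(p)$ by the distance from the empirical law of $T$ to $\mathcal M_p$, as in Chen and Kalbfleisch (1996).

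Let $L(p)$ be the corresponding distance for the true law. Then $L(r)=0$, while $L(p)>0$ for $p<r$ by (ii). Put $\eta_n=\{A(r+1)-A(r)\}\,l(n)$, and suppose that

$$\max_{p\le r}|L_n(p)-L(p)|<\eta_n.\tag{8}$$

For $p>r$ we have $J_n(r)<A(r+1)\,l(n)\le J_n(p)$. For $p<r$ and large $n$ we have

$$J_n(p)\ge L(p)-\eta_n>A(r+1)\,l(n)>J_n(r).$$

So (8) implies $\hat r_n=r$ for large $n$. The Kolmogorov distance between the empirical and the true law is $O\{(\log n/n)^{1/2}\}$ almost surely. Taking $l(n)=n^{-1/4}$ proves (iv) on the interior of $B$.

Conversely, suppose that $S$ is covered by the hyperplanes $\langle a_j,t\rangle=b_j$, $1\le j\le m$. For all $\varepsilon\in\mathbb R^m$ and $\theta_0\in\Theta$, the function

$$e_{\theta_0}(t)\prod_{j=1}^m\left[\exp\{\varepsilon_j(\langle a_j,t\rangle-b_j)\}-1\right]$$

is a relation. Given a countable group $\Gamma$, its $2^m$ frequencies are distinct modulo $\Gamma$ for almost every $\varepsilon$. They are arbitrarily close to $\theta_0$ when $\varepsilon$ is small. Thus (ii) and (iii) fail.

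The relation can be written as $\sum_ic_iG_{\theta_i}=0$, with $\sum_ic_i=0$. Consider the weights $2^{-m}+\delta c_i$, and increase $\delta$ from zero until one of them vanishes. The mixture is unchanged while its order decreases. Since this can be done in any open set, (iv) fails. □

**Proof of Theorem 2.** Let $W_1,\dots,W_k$ be the non-flat pieces among those given by Lemma 1. The other pieces have probability zero. An exponential sum vanishing on $W_1,\dots,W_k$ therefore vanishes almost everywhere, and hence on $S$. Thus

$$I(S)=\bigcap_{j=1}^kI(W_j).$$

Let $\Gamma$ be the sum of the groups associated with the $W_j$ by Lemma 2. The part of a relation with frequencies in one coset of $\Gamma$ belongs to every $I(W_j)$, so it is again a relation. Applying this to (2) proves (ii). It also shows that $I(S)$ is generated by $I(S)\cap\mathcal A_\Gamma$. Since $\mathcal A_\Gamma$ is Noetherian, (i) follows.

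Suppose now that $s=2$ and $I(S)\ne0$. Each $W_j$ is then a curve, so that $c=1$. By Lemma 2(ii), $I(S)\cap\mathcal A_\Gamma$ is a finite intersection of primes of height one in the factorial ring $\mathcal A_\Gamma$. It is therefore principal, and $I(S)=f\mathcal A$ for some $f$.

Write $P(g)$ for the convex hull of the frequencies of $g$, and take $P=P(f)$. Comparing leading terms in a generic direction gives $P(fg)=P+P(g)$ for $g\ne0$. Consequently a convex set contains the frequencies of a non-zero relation if and only if it contains a translate of $P$. □

### 6.3. Relations with a bounded number of terms

**Lemma 3.** *Let $\mathcal F$ be a finite-dimensional space of analytic functions on a connected analytic manifold of dimension $d\ge1$. There is an analytic arc on which no non-zero element of $\mathcal F$ vanishes identically. It can be taken as a coordinate axis of a chart.*

*Proof.* Identify a chart with $\mathbb R^d$. Choose successively finitely many points, with distinct first coordinates, such that only the zero element of $\mathcal F$ vanishes at all of them. Pass a polynomial curve $u\mapsto(u,\beta(u))$ through these points. The required coordinates are given by $(u,y)\mapsto(u,y+\beta(u))$. □

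The next lemma uses Wronskians in the manner of Brownawell and Masser (1986).

**Lemma 4.** *Let $t(u)$ be a non-flat analytic arc in $\mathbb R^s$, let $\mathcal F$ be a finite-dimensional space of analytic functions of $u$, and let $m\ge1$. There is a finite set $D$ with the following property. Every identity*

$$\sum_ig_i(u)\,e_{\theta_i}(t(u))=0,\qquad g_i\in\mathcal F\setminus\{0\},$$

*with at most $m$ terms, splits into blocks with sum zero such that $\theta_i-\theta_j\in D$ within each block. The $\theta_i$ need not be distinct.*

*Moreover, for $\theta\in D$, the function $e_\theta(t(u))$ belongs to the field generated over $\mathbb R$ by $\mathcal F$, the coordinates of $t'$, and their derivatives.*

*Proof.* For a finite-dimensional space $\mathcal G$ of analytic functions, let $D(\mathcal G)$ be the set of $\theta$ such that $g\,e_\theta(t)=\tilde g$ for some non-zero $g,\tilde g\in\mathcal G$. We first show that this set is finite.

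By Ax's theorem, it contains at most $s+\dim\mathcal G$ vectors that are linearly independent over $\mathbb Q$. It is therefore countable. On the other hand, $\theta\in D(\mathcal G)$ if and only if

$$g'\tilde g-g\tilde g'+g\tilde g\,\langle\theta,t'\rangle=0$$

for some non-zero $g,\tilde g\in\mathcal G$. This is a finite system of polynomial equations in $\theta$ and the coordinates of $g$ and $\tilde g$. By the Tarski–Seidenberg theorem, $D(\mathcal G)$ is semi-algebraic. A countable semi-algebraic set is finite.

Now put $v_i=g_ie_{\theta_i}(t)$. Call a set $C$ of indices a circuit if $(v_i)_{i\in C}$ is minimally linearly dependent over $\mathbb R$. As $i$ ranges over $C$, the families $(v_k)_{k\in C\setminus\{i\}}$ are bases of the same space of analytic functions. Their Wronskians are therefore non-zero and proportional.

The Wronskian that omits $i$ has the form

$$w_i\prod_{k\in C\setminus\{i\}}e_{\theta_k}(t).$$

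Here $w_i$ is a polynomial in elements of $\mathcal F$, the coordinates of $t'$, and their derivatives. Its degree and the orders of these derivatives are bounded in terms of $m$. Thus $w_i$ lies in a finite-dimensional space $\mathcal G$ of such polynomials, which depends only on $t$, $\mathcal F$ and $m$. Proportionality gives $\theta_i-\theta_j\in D(\mathcal G)$ for $i,j\in C$.

Take as blocks the classes of the equivalence relation generated by belonging to a common circuit. Every linear dependence is a linear combination of dependences supported on circuits, so each block has sum zero. Finally, let $D$ consist of $0$ and the sums of at most $m$ elements of $D(\mathcal G)$. Both assertions follow. □

We record a consequence. If there are at most $m$ terms and the $\theta_i$ avoid $D$, then

$$\sum_ig_ie_{\theta_i}(t)=0\ \text{ with }g_i\in\mathcal F\quad\Longrightarrow\quad g_i=0\text{ for all }i.\tag{9}$$

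**Proof of Theorem 3.** (i) Apply Lemma 1 with $\mathcal R=\mathcal A[t]$, and take a non-flat piece. By Lemma 3, it contains a non-flat arc. Every element of $\mathcal A[t]$ that vanishes on $S$ vanishes on this arc. Let $D_r$ be given by Lemma 4, with $m=2r$ and with $\mathcal F$ the space of affine functions of $t(u)$.

Suppose that the atoms of $\mu$ avoid $D_r$, and that $\mu'$ has at most $r$ atoms and gives the same mixture. Apply Lemma 4 to (2), keeping the terms of $\mu$ and of $\mu'$ separate. Each block contains at most one term of $\mu$. Having sum zero, it contains terms of both signs. There are thus $r$ blocks, each with exactly one term of $\mu$ and one of $\mu'$. As the arc is not flat, these two terms have the same parameter and the same weight. Hence $\mu'=\mu$.

A tangent vector $(\dot\pi,\dot\theta)$ with zero Fisher information satisfies

$$\sum_i\left\{\dot\pi_i+\pi_i\langle\dot\theta_i,t-\nabla\phi(\theta_i)\rangle\right\}\mathrm e^{-\phi(\theta_i)}e_{\theta_i}(t)=0\quad\text{on }S.$$

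By (9), every expression in braces vanishes on the arc, and hence identically. The tangent vector is therefore zero.

(ii) Some piece lies in no algebraic hypersurface, since otherwise a product of non-zero polynomials would vanish on $S$. By Lemma 3, it contains an arc on which no non-zero polynomial of degree at most $\max(k,1)$ vanishes. Apply (9), with $\mathcal F$ the restrictions of these polynomials. The result follows because the $\alpha$th derivative of the density is the density multiplied by $t^\alpha$ plus terms of lower degree. □

**Proof of Theorem 4.** Identify affine functions of $t$ with linear forms in $\hat t=(t,1)\in\mathbb R^{s+1}$. The density of (1) is $\sum_i\mathrm e^{a_i}$, where

$$a_i(\hat t)=\langle\theta_i,t\rangle+\log\pi_i-\phi(\theta_i).$$

Uniqueness of a representation is unaffected by a common rescaling of the weights. We may thus drop the constraint $\sum_i\pi_i=1$, and let $a=(a_1,\dots,a_r)$ range over an open set.

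*Necessity.* Suppose first that $S$ is contained in the union of a hyperplane $\{\ell=0\}$ and $m$ points, and take $r>m$. Replacing each $a_i$ by $a_i+c_i\ell$ does not change the density on the hyperplane. Its values at the $m$ points define an analytic map of $c\in\mathbb R^r$ into $\mathbb R^m$. Outside a null set, this map has locally constant rank less than $r$, so its fibres have positive dimension. By Fubini's theorem, almost no mixture of order $r$ is identified.

Suppose next that $S\subset Y_1\cup Y_2$, for affine subspaces with $\dim Y_1+\dim Y_2<s$. By minimality, $\mathbb R^{s+1}$ is the direct sum of the spans of $\hat Y_1$ and $\hat Y_2$. An affine function may then be prescribed independently on $Y_1$ and $Y_2$. In these coordinates, the set of affine functions with integrable exponential is a product, and so is its interior.

For $r=2$, exchange the restrictions of $a_1$ and $a_2$ to $Y_2$. This gives an admissible mixture with the same density. For almost every $a$, its mixing distribution is different.

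*Sufficiency.* Assume (ii). Let $W_j$ be the pieces of positive dimension given by Lemma 1 for $\mathcal R=\mathcal A$, and let $E_j$ be the linear span of $\hat W_j$. The other pieces are finitely many points. By the first condition in (ii), the $E_j$ span $\mathbb R^{s+1}$.

Apply the block argument of Theorem 3 inside the affine hull of each $W_j$. For almost every $a$, the restricted slopes avoid the relevant finite sets. For such $a$, any representation $\sum_i\mathrm e^{b_i}$ with at most $r$ terms has exactly $r$ terms, and there are permutations $\sigma_j$ such that

$$b_i=a_{\sigma_j(i)}\ \text{ on }E_j,\qquad\text{for all }i\text{ and }j.\tag{10}$$

If the $\sigma_j$ are all equal, $b$ is a permutation of $a$. It remains to show that each fixed family $(\sigma_j)$, not all equal, can occur only for a null set of $a$.

The $a$ for which (10) has a solution form a linear subspace. If this subspace is proper, we are done. Otherwise, (10) defines $b$ as a linear function of $a$ on the whole space. Let $M_\sigma$ be the sum of the $E_j$ with $\sigma_j=\sigma$.

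The $M_\sigma$ are in direct sum. Indeed, suppose that $\sum_\sigma v_\sigma=0$ with $v_\sigma\in M_\sigma$. Applying $b_i$ gives $\sum_\sigma a_{\sigma(i)}(v_\sigma)=0$ for every $a$. Hence

$$\sum_{\sigma:\,\sigma(i)=k}v_\sigma=0\qquad\text{for all }i\text{ and }k.$$

Each of these subsums is an identity of the same kind. Repeating the argument for $i=1,\dots,r$ isolates each $v_\sigma$, which is therefore zero.

At least two of the $M_\sigma$ are non-zero. By the second condition in (ii), there is $t\in S$ such that $\hat t$ belongs to no single $M_\sigma$. Write $\hat t=\sum_\sigma v_\sigma$. Take $\sigma\ne\sigma'$ with $v_\sigma$ and $v_{\sigma'}$ non-zero, and an index $i$ with $\sigma(i)\ne\sigma'(i)$.

The linear form $a\mapsto b_i(\hat t)$ depends on both $a_{\sigma(i)}$ and $a_{\sigma'(i)}$. It thus differs from every form $a\mapsto a_k(\hat t)$. Consequently

$$\sum_k\mathrm e^{b_k(\hat t)}-\sum_k\mathrm e^{a_k(\hat t)}$$

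is a non-zero analytic function of $a$. It vanishes whenever the two densities agree on $S$, and its zero set is null. □

### 6.4. The order criterion

**Proof of Theorem 5.** On $U$, the mixture has Lebesgue density $hq$, where

$$q=\sum_iw_iv_i,\qquad v_i=e_{\theta_i}(T),\qquad w_i=\pi_i\mathrm e^{-\phi(\theta_i)}>0.$$

Integration by parts shows that $Q(\psi_{k,j})$ is the Fourier transform of $\chi g_kq^{(j)}$. By injectivity of the Fourier transform and by analyticity, $\det H(Q,p)=0$ if and only if

$$\sum_{j=0}^p\alpha_jq^{(j)}=0\ \text{ on }U,\quad\text{for some }\alpha_0,\dots,\alpha_p\in\mathcal F_p\text{ not all zero}.\tag{11}$$

Write $v_i^{(j)}=B_{ij}v_i$. Then $B_{i0}=1$, and $B_{ij}$ is a polynomial of degree at most $j$ in $T^{(1)},\dots,T^{(j)}$. The $r\times(r+1)$ matrix $(B_{ij})_{1\le i\le r,\,0\le j\le r}$ has a non-zero kernel vector whose entries are zero or minors up to sign. These have degree at most $1+\dots+r$, so they belong to $\mathcal F_r$. This proves (11) for $p\ge r$.

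The set of $y$ for which $T(\cdot,y)$ is not flat is open and non-empty. Since $\mathcal F_r$ is a finite-dimensional space of analytic functions, this set contains points $y_1,\dots,y_N$ such that no non-zero element of $\mathcal F_r$ vanishes on all the lines $U_1\times\{y_k\}$.

On each of these lines, apply Lemma 4 with $m=r$ and with $\mathcal F$ spanned by the products of two elements of $\mathcal F_r$. Let $D_r^*$ be the union of the resulting sets, with $0$ removed.

Suppose that the atoms avoid $D_r^*$ and that (11) holds for some $p<r$. Choose one of the lines on which the $\alpha_j$ are not all zero. On it,

$$\sum_iw_i\Big(\sum_j\alpha_jB_{ij}\Big)v_i=0.$$

By (9), each inner sum vanishes. Thus $v_1,\dots,v_r$ solve one non-trivial linear differential equation of order at most $p$. They are linearly dependent on a subinterval where its leading coefficient does not vanish, and hence on the whole line. This contradicts (9), and proves (3).

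Finally, let $T$ be rational in $u$. For $\theta$ in one of the sets given by Lemma 4, the function $g=e_\theta(T(\cdot,y_k))$ is rational. Then $g'/g$ is the derivative of a rational function, so all its residues vanish. Hence $g$ has no zero or pole in $\mathbb C$, and is constant. Non-flatness gives $\theta=0$. □

**Proof of Theorem 6.** Let $\Psi_p(x)$ be the linear map

$$(c_{k,j})\mapsto\sum_{k,j}c_{k,j}\,\psi_{k,j}(x,\cdot)$$

from Euclidean space into the Gaussian $L^2$ space. Since $\chi$ has compact support, the Hilbert–Schmidt norms of $\Psi_1(x),\dots,\Psi_r(x)$ are bounded by a constant $b$, uniformly in $x$.

The smallest singular value of $\hat Q_n(\Psi_p)$ is $L_n(p)$. Let $L(p)$ be that of $Q(\Psi_p)$. By Theorem 5, $L(r)=0$ and $L(p)>0$ for $p<r$. Moreover,

$$|L_n(p)-L(p)|\le\|\hat Q_n(\Psi_p)-Q(\Psi_p)\|_{\mathrm{HS}}.$$

For independent centred Hilbert-valued variables bounded by $2b$, the norm of the average is at least $\eta$ with probability at most $2\exp\{-n\eta^2/(8b^2)\}$ (Pinelis 1994). Thus (8) fails with probability at most $2r\exp\{-n\eta_n^2/(8b^2)\}$.

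As in the proof of Theorem 1, (8) implies $\hat r_n=r$ for large $n$. This gives the bound, with $\kappa=\{A(r+1)-A(r)\}^2/(8b^2)$. The Borel–Cantelli lemma gives the last assertion. □

**Proof of Proposition 1.** The identity $1-x^N=\sum_{j=0}^{N-1}x^j(1-x)$ shows that $Q_N$ is a finite beta mixture. If it has a representation with at most $k$ components, then

$$1-x^N-\sum_iw_ix^{a_i}(1-x)^{b_i}=0,\qquad w_i>0.$$

Apply Lemma 4 to the arc $(\log x,\log(1-x))$, with $\mathcal F$ the constants and $m=k+2$. Only one term is positive, so there is a single block. Hence $(N,0)$ belongs to a finite set that depends only on $k$. The smallest order therefore tends to infinity with $N$.

On the other hand,

$$Q_N=\Big(1+\frac1N\Big)\mathrm{Beta}(1,1)-\frac1N\,\mathrm{Beta}(N+1,1).$$

The functional $L$ vanishes on the segment joining these two beta laws. By analyticity it vanishes on the line through them, which contains $Q_N$. □
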